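# Small-Signal Stability Condition of Power Systems with Electromagnetic Transients: Exact Count of Unstable Modes on Lossless and Low-Loss Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishino, Onishi and Ishizaki showed that the small-signal stability of a lossless phasor model is decided by a closed-form matrix inequality in the stationary power flow. This paper determines what happens when the stator and network transients are retained. We consider any balanced lossless LC network connecting Park machines and grid-forming inverters. The components have constant excitation, positive damping, and a common coefficient $\beta$ relating voltage magnitude to frequency ($\beta=1$ for machines, $\beta=0$ for conventional droop control). At a nondegenerate power flow, and in the absence of oscillations to which no component responds, the number of unstable eigenvalues is exactly $n_0+2n_\beta$. Here $n_0$ counts the negative directions of the closed-form inequality, and $n_\beta$ counts the network resonances between $1-1/\beta$ and $1$ times the nominal frequency. No time-scale separation is needed, and the count is independent of inertias, dampings and rotor time constants. The count persists under sufficiently small resistances, subject to explicit conditions on the undamped modes. Increasing $\beta$ narrows the window of harmful resonances arbitrarily, but no control with frequency droop can close it.

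**Keywords:** Power systems, Small-signal stability, Electromagnetic transients, Grid-forming inverters, Subsynchronous resonance.

## 1. Introduction

Stability conditions for power systems are usually derived from phasor models, in which the stators and the network are algebraic. For lossless models of this kind, Nishino, Onishi and Ishizaki (2025), hereafter NOI, made two findings. Stability depends only on the power flow, the susceptance matrix and the synchronous reactances. Moreover, generators and grid-forming inverters obey the same condition. Since inverter controls can interact with electromagnetic transients, it matters whether these are properties of the grid or of the phasor approximation.

We answer this question for lossless lumped networks of any size and topology. The nominal frequency is normalized to 1. The components have constant excitation and positive damping, and they share the coefficient $\beta$ defined in Section 2. Assumption 1 below, which excludes oscillations invisible to the components, is in force for (i)–(iii).

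- **(i)** At a nondegenerate power flow, the number of unstable eigenvalues equals the number of negative directions of the NOI condition plus twice the number of network resonances in $(1-1/\beta,1)$.
- **(ii)** For machines and inverters with $\beta=1$, and apart from conserved DC fluxes, stability is equivalent to the strict NOI condition together with the absence of subsynchronous resonances. With conventional droop inverters ($\beta=0$), every power flow on an inductive network is unstable. Thus the equivalence between generators and inverters depends on how the inverter is realized.
- **(iii)** In an inverter-only grid, a sufficiently large $\beta$ makes the phasor condition exact for all inertias and droop gains, even with series capacitors. The count in (i) survives sufficiently small resistances under the conditions of Theorem 2.
- **(iv)** Any system with frequency droop, whatever its controls and losses, is destabilized by some weak resonance just below the nominal frequency.

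We now compare these facts with earlier work. Exact criteria for phasor models are studied by Ishizaki et al. (2023), NOI and Ginzburg-Ganz et al. (2026), and Bačić et al. (2026) compare the known exact criteria. For multi-machine models with stator and line dynamics, the stability problem was formulated by Fiaz et al. (2013) and studied by Caliskan and Tabuada (2014). Arghir and Dörfler (2018) and Jiang (2026) obtain stability by adding feedback. Groß et al. (2019), Saba and Groß (2026) and Hallinan and Lestas (2026) give stability certificates with line dynamics. These works admit finite resistances, which we do only in a special case, but their conditions are sufficient ones. To our knowledge, no necessary and sufficient condition independent of the dynamic parameters was known for multi-machine LC networks.

Several ingredients are classical. For machines on a network with neither resistors nor capacitors, the phasor model is exact on an invariant manifold (Sauer et al., 2017, Ch. 5), so that special case is essentially known. The instabilities in (ii) are familiar as the induction generator effect (Anderson et al., 1990) and the synchronous resonance (Zhang et al., 2010). Inverters with $\beta=1$ go back to Zhong and Weiss (2011) and Arghir et al. (2018). Related ways to compensate line dynamics appear in Groß (2022) and Zhao et al. (2022), and Ji et al. (2026) use fluxes as coordinates. Counting unstable modes by the signature of an energy is the Kelvin–Tait–Chetaev principle (Bloch et al., 1994), or the inertia theorem (Ostrowski and Schneider, 1962). The step taken here is to find an energy that, for every $\beta$, splits exactly into the phasor energy, a kinetic term, and one signed square for each network mode.

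Section 2 sets up the model, and Section 3 proves the count. Section 4 treats losses and fact (iv). Section 5 gives an example, and Section 6 concludes.

## 2. Power System Model

We use per-unit quantities and scale time so that the nominal angular frequency is 1. Three-phase signals are complex space vectors in the frame rotating at this frequency. Gradients refer to the real inner product $\langle a,b\rangle=\operatorname{Re}a^{\mathsf H}b$. The number of negative eigenvalues of a symmetric matrix or quadratic form is written $n_-(\cdot)$.

### 2.1 Transmission Network Model

The network is a finite, phase-symmetric circuit of ideal inductors, capacitors and transformers. It has $N$ terminals, called buses, each carrying one component. Internal nodes are allowed. By Foster's theorem (Newcomb, 1966), its admittance matrix in the stationary frame is

$$Y(p)=pC+F^{\mathsf H}(p-j\Omega)^{-1}F,\qquad \Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_m),\tag{1}$$

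where $C$ is real symmetric positive semidefinite and $\Omega$ is real. We take (1) to be minimal, so rows $F_k$ with the same $\Omega_k$ are linearly independent.

The *resonances* $\Omega_k$ are natural frequencies of the network with its buses short-circuited. The nonzero ones occur in pairs $\pm\Omega_k$, and $\Omega_k=0$ represents a DC offset. We assume $\Omega_k\ne1$ and put $\Delta:=1-\Omega$. The bus voltages $v$ and injected currents $I$ satisfy

$$\dot z=-j\Delta z+Fv,\qquad I=C(\dot v+jv)+F^{\mathsf H}z.\tag{2}$$

The real symmetric susceptance matrix, defined by $Y(j)=jB$, is

$$B=C-F^{\mathsf H}\Delta^{-1}F.\tag{3}$$

A *stationary power flow* consists of constant voltages $v_i=V_ie^{j\theta_i}$ with $V_i>0$, the currents $I=jBv$, and the powers $P_i+jQ_i=v_i\bar I_i$.

### 2.2 Synchronous Generator Model

We use the Park model with stator transients and any number of rotor circuits. Let $\delta_i$ be the rotor angle, and let $\psi_i$ be the stator flux linkage multiplied by $j$. The Park fluxes are given by $\psi_{\mathrm di}+j\psi_{\mathrm qi}=\psi_ie^{-j\delta_i}$, and we write $\psi_{\mathrm{dq}i}=(\psi_{\mathrm di},\psi_{\mathrm qi})^{\mathsf T}$. With $y_i$ denoting the rotor fluxes, define

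$$U_i=\frac{(\psi_{\mathrm di}-V_{\mathrm{fd}i})^2}{2X_{\mathrm di}}+\frac{\psi_{\mathrm qi}^2}{2X_{\mathrm qi}}+\frac12(y_i-T_i\psi_{\mathrm{dq}i})^{\mathsf T}K_i(y_i-T_i\psi_{\mathrm{dq}i}).\tag{4}$$

Here $X_{\mathrm di},X_{\mathrm qi}>0$ are the synchronous reactances, $V_{\mathrm{fd}i}$ is the constant field voltage, and $K_i\succ0$. The dynamics are

$$M_i\ddot\delta_i+D_i\dot\delta_i=P_{\mathrm mi}-\frac{\partial U_i}{\partial\delta_i},\qquad \Lambda_i\dot y_i=-\frac{\partial U_i}{\partial y_i},\qquad I_i=j\nabla_{\psi_i}U_i,\tag{5}$$

$$v_i=\psi_i-j\beta\dot\psi_i .\tag{6}$$

The constants satisfy $M_i\ge0$ and $D_i>0$, and $\Lambda_i\succ0$ is the inverse of the rotor resistance matrix. For a machine, (6) is Faraday's law, so $\beta=1$. The electrical torque is $\partial U_i/\partial\delta_i=\langle I_i,\psi_i\rangle$.

To obtain (4), let the d-axis inductance matrix be $\begin{bmatrix}X_{\mathrm d}&\ell^{\mathsf T}\\ \ell&L_{\mathrm r}\end{bmatrix}$, and let $i^0$ be the stationary rotor currents. Subtract $(i^0)^{\mathsf T}y$ from the magnetic energy, complete the square, and shift $y$ by a constant. The d-axis parts of $K$ and $T$ are then $(L_{\mathrm r}-\ell\ell^{\mathsf T}/X_{\mathrm d})^{-1}$ and $\ell/X_{\mathrm d}$, and $V_{\mathrm{fd}}=\ell^{\mathsf T}i^0$. The q-axis is treated likewise. A machine with a rotor circuit on each axis has $\operatorname{rank}T_i=2$.

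### 2.3 Grid-Forming Inverter Models

For an inverter, $\beta\ge0$ is a design parameter. We consider two realizations.

**Virtual reactance.** The inverter follows (4)–(6) without the variables $y_i$. For $\beta=0$, this is the virtual synchronous generator ($M_i>0$) or the frequency droop control ($M_i=0$) of NOI.

**Ideal source.** The inverter imposes $\psi_i=E_ie^{j\delta_i}$ with constant $E_i>0$. By (6),

$$v_i=(1+\beta\dot\delta_i)E_ie^{j\delta_i},\qquad M_i\ddot\delta_i+D_i\dot\delta_i=P_{\mathrm mi}-\langle I_i,\psi_i\rangle .\tag{7}$$

Its output inductor belongs to the network, so the $i$th row of $C$ is zero. We set $U_i=0$. The case $\beta=0$ is the usual droop-controlled voltage source.

For $\beta=1$, an ideal source with output reactance $X$ is the same system as a virtual reactance inverter with $X_{\mathrm d}=X_{\mathrm q}=X$ and flux $\psi_i-jXI_i$.

### 2.4 Entire Power System Model

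All components share one value of $\beta$. Hence $\beta=1$ whenever a physical machine is present. As in NOI, loads are components with $P_i<0$.

Fix a stationary power flow. At each bus that is not an ideal source, let

$$\phi_i:=\arg\bigl(Q_i+V_i^2/X_{\mathrm qi}+jP_i\bigr),\qquad V_{\mathrm qi}:=V_i\cos\phi_i,\qquad V_{\mathrm di}:=V_i\sin\phi_i,$$

where the argument of $\arg$ is assumed nonzero. The flow is realized with $\psi_i=v_i$, $\delta_i=\theta_i+\phi_i$ and $y_i=T_i\psi_{\mathrm{dq}i}$ by the inputs

$$P_{\mathrm mi}=P_i,\qquad V_{\mathrm{fd}i}=V_{\mathrm qi}+X_{\mathrm di}(P_i\sin\phi_i+Q_i\cos\phi_i)/V_i.$$

At an ideal source, we take $P_{\mathrm mi}=P_i$, $E_i=V_i$ and $\delta_i=\theta_i$. A common phase shift generates the equilibrium set.

Introduce the variable $\xi$ and the real diagonal matrix $S$ by

$$\xi:=jz-\Delta^{-1}F\psi,\qquad S:=\beta-\Delta^{-1}.\tag{8}$$

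Substituting (6) into (2) and using (3), we obtain the exact equations

$$jI=\beta C\ddot\psi+j(1+\beta)C\dot\psi-B\psi+F^{\mathsf H}\xi,\qquad \dot\xi=-j\Delta\xi+SF\dot\psi.\tag{9}$$

At equilibrium, $\xi=0$.

A mode with $S_k=0$ obeys $\dot\xi_k=-j\Delta_k\xi_k$ regardless of the components. We call it *trapped*. For $\beta=1$, the trapped modes are the DC fluxes conserved in lossless loops. They only contribute the eigenvalues $\pm j\Delta_k$. Until Section 4, we set them to zero, which is an invariant condition, and remove them from $\xi$.

Section 3.2 shows that the model is equivalent to an ordinary differential equation. Eigenvalues refer to the linearization of that equation.

**Definition 1.** A stationary power flow is *small-signal stable* if the zero eigenvalue caused by the phase shift is simple and all other eigenvalues have negative real part.

Let $x$ collect all $\delta_i$ and $y_i$.

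**Assumption 1.** Every solution of the linearized model along which $x$ is constant is itself constant.

This assumption does not involve $M_i$, $D_i$ or $\Lambda_i$, and it is often automatic.

**Lemma 1.** *In each of the following cases, Assumption 1 holds, and so does the same statement for the nonlinear model.*

- *(a) Every component has $\operatorname{rank}T_i=2$.*
- *(b) Every component has $\operatorname{rank}T_i=2$ or is an ideal source, and $\Omega_k+\Omega_l\neq2$ for all $k,l$.*
- *(c) The network has no capacitors, and $\beta=1$.*

*Proof.* Let $x$ be constant. The argument is the same for both models.

In cases (a) and (b), $\psi$ is constant. This follows from $y_i=T_i\psi_{\mathrm{dq}i}$ or from $\psi_i=E_ie^{j\delta_i}$. Hence $\xi_k=c_ke^{-j\Delta_kt}$. By (5) and (9), $(F^{\mathsf H}\xi)_i$ is constant if $\operatorname{rank}T_i=2$. At an ideal source, (7) shows that its projection on a fixed direction is constant. The frequencies $\Delta_k$ are nonzero, and in case (b) we also have $\Delta_k\ne-\Delta_l$. Independence of exponentials therefore gives $F^{\mathsf H}\xi\equiv0$, and minimality gives $\xi=0$.

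In case (c), $C=0$ and every mode is trapped. At the buses other than ideal sources, (9) reads $\nabla_{\psi_i}U_i-(B\psi)_i=0$. Since $-B\succeq0$ and each such $U_i$ is a positive definite quadratic in $\psi_i$, these equations determine $\psi$ from $x$. ∎

## 3. Main Result

### 3.1 Characterization of Small-Signal Stability

We recall the quantities of NOI. At each bus that is not an ideal source, define

$$\gamma_i:=Q_i+\frac{V_{\mathrm qi}^2}{X_{\mathrm qi}}+\frac{V_{\mathrm di}^2}{X_{\mathrm di}},\qquad a_i:=\frac{V_{\mathrm di}^2}{X_{\mathrm qi}}+\frac{V_{\mathrm qi}^2}{X_{\mathrm di}},\qquad h_i:=P_i+\Bigl(\frac1{X_{\mathrm qi}}-\frac1{X_{\mathrm di}}\Bigr)V_{\mathrm di}V_{\mathrm qi},$$

$$\varGamma_i:=\operatorname{diag}\bigl(0,\;(a_i-h_i^2/\gamma_i)/V_i^2\bigr).$$

Let $L$ be the Hessian of

$$U_0=-\tfrac12\sum_{i,l}B_{il}V_iV_l\cos(\theta_i-\theta_l)$$

with respect to $(\theta_1,V_1,\dots,\theta_N,V_N)$, and put $\mathcal L:=\operatorname{diag}(\varGamma_i)+L$. For an ideal source there is no $\gamma_i$; we take $\varGamma_i=0$ and delete the row and column of $V_i$.

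The phase shift always lies in $\ker\mathcal L$. We call the power flow *nondegenerate* if every $\gamma_i$ is nonzero and $\dim\ker\mathcal L=1$. Define

$$n_0:=\#\{i:\gamma_i<0\}+n_-(\mathcal L),\qquad n_\beta:=\#\{k:\ 1-1/\beta<\Omega_k<1\},$$

where $1/\beta=\infty$ if $\beta=0$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let the trapped modes be zero.*

*(a) At a nondegenerate power flow, the number of eigenvalues with positive real part, counted with multiplicity, is*

$$n_0+2n_\beta .\tag{10}$$

*The only eigenvalue on the imaginary axis is a simple zero.*

*(b) A power flow is small-signal stable if and only if $n_\beta=0$ and*

$$\gamma_i>0\ \text{ for all } i,\qquad \mathcal L\succeq0,\qquad \dim\ker\mathcal L=1.\tag{11}$$

Condition (11) is the condition of NOI, made strict by excluding additional zero eigenvalues. The two terms in (10) carry separate information. The first depends on the power flow and sees the network only at the nominal frequency. The second depends only on $\beta$ and the poles of $Y$.

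**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) Let $\beta=1$. If the network has a resonance in $(0,1)$, no power flow is small-signal stable. Otherwise, (11) is necessary and sufficient. The latter case includes all networks of $\Pi$-sections without internal nodes, whatever the line charging.*

*(b) Let $\beta<1$. If $Y$ has a pole at zero, no power flow is small-signal stable. On a connected network of inductive lines without shunts, a nondegenerate flow has $n_0+2(N-1)$ unstable eigenvalues.*

*(c) Let $\bar\Omega$ be the largest resonance below 1. If $\beta>1/(1-\bar\Omega)$, no mode is trapped, and (11) is necessary and sufficient.*

*(d) Let all components be ideal sources. Let every branch be an inductor, possibly in series with a capacitor, with compensation ratio $X_C/X_L\le\kappa<1$. If*

$$\beta>\frac1{1-\sqrt\kappa},$$

*then Assumption 1 is automatic, no mode is trapped, and (11) is necessary and sufficient.*

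*Proof.* Parts (a)–(c) follow by locating the resonances relative to $(1-1/\beta,1)$. Networks of $\Pi$-sections without internal nodes have $\Omega=0$. For the network in (b), also $m=\operatorname{rank}B=N-1$.

For (d), a natural oscillation with frequency $\Omega_k\ne0$ has equal mean electric and magnetic energies. In terms of the branch charges $q_e$, this reads $\Omega_k^2\sum_eX_{Le}|q_e|^2=\sum_eX_{Ce}|q_e|^2$. Thus $|\Omega_k|\le\sqrt\kappa$, and Lemma 1(b) and part (c) apply. ∎

For example, $\beta=3.5$ suffices in (d) for up to 50% compensation, for every topology and all $M_i\ge0$, $D_i>0$.

### 3.2 Proof of Theorem 1

**Energy identity.** Let $q$ collect $\delta$, $y$, and the fluxes $\psi_i$ of the buses that are not ideal sources. The full vector $\psi$ is a function of $q$, with real Jacobian $J$. Define

$$\Phi(q):=-\tfrac12\langle\psi,B\psi\rangle+\sum_i\bigl(U_i-P_{\mathrm mi}\delta_i\bigr).$$

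This is the energy function of the phasor model, with fluxes in place of voltages. It is invariant under the phase shift because $\sum_iP_i=0$.

At an ideal source, $\langle I_i,\psi_i\rangle=\langle jI_i,\partial\psi_i/\partial\delta_i\rangle$. At the other buses, $jI_i=-\nabla_{\psi_i}U_i$. Hence (5), (7) and (9) become

$$\mathcal M\ddot q+(\mathcal D+\mathcal G)\dot q+\nabla\Phi+J^{\mathsf T}F^{\mathsf H}\xi=0,\qquad \dot\xi=-j\Delta\xi+SFJ\dot q,\tag{12}$$

where

$$\mathcal M=\operatorname{diag}(M,0,\beta C),\qquad \mathcal D=\operatorname{diag}(D,\Lambda,0),\qquad \mathcal G=\operatorname{diag}(0,0,j(1+\beta)C).$$

The operators $\mathcal G$ and $jS^{-1}\Delta$ are skew-symmetric for $\langle\cdot,\cdot\rangle$. Consider

$$W:=\tfrac12\dot q^{\mathsf T}\mathcal M\dot q+\Phi(q)+\tfrac12\langle\xi,S^{-1}\xi\rangle .\tag{13}$$

On differentiation, the two terms $\pm\langle\xi,FJ\dot q\rangle$ cancel, and we obtain

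$$\dot W=-\sum_i\bigl(D_i\dot\delta_i^2+\dot y_i^{\mathsf T}\Lambda_i\dot y_i\bigr).\tag{14}$$

The linearized model has the form (12) with constant $J$, because $\xi=0$ at equilibrium. It therefore satisfies (14) with the quadratic energy $W_2$, in which $\Phi$ is replaced by $\frac12q^{\mathsf T}Hq$ with $H:=\nabla^2\Phi$.

**Elimination of algebraic variables.** Put $\eta:=\xi-SF\psi$, so that $\dot\eta=-j\Delta\xi$. Write $\Pi(q,\eta):=\Phi+\frac12\langle\xi,S^{-1}\xi\rangle$. The first equation of (12) is then

$$\mathcal M\ddot q+(\mathcal D+\mathcal G)\dot q+\nabla_q\Pi=0.$$

Split $q$ orthogonally into three parts. Let $q_1$ lie in the range of $\mathcal M$, let $q_3$ be the part of the flux coordinates in $\ker C$, and let $q_2$ be the rest. The matrices $\mathcal M,\mathcal D,\mathcal G$ are block diagonal in this splitting. Moreover, $\mathcal M$ is positive definite on $q_1$, $\mathcal D+\mathcal G$ is invertible on $q_2$, and all three vanish on $q_3$.

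The $q_3$-equation is thus $\nabla_{q_3}\Pi=0$. By (3) and (8), $-B+F^{\mathsf H}SF=\beta F^{\mathsf H}F-C$, where $F$ on the right includes the trapped rows. So $\Pi$ is quadratic in $q_3$, and its Hessian in a direction $w\neq0$ is

$$\sum_i\langle w_i,\nabla^2_{\psi_i}U_i\,w_i\rangle+\beta|Fw|^2>0.$$

Hence $q_3$ is the unique minimizer of $\Pi$, and the model is an ordinary differential equation in $\zeta=(q_1,\dot q_1,q_2,\eta)$. Write its linearization as $\dot\zeta=A\zeta$.

Minimizing over a positive definite block preserves both the negative index and the nullity of a quadratic form. Also, $S_k<0$ exactly when $1-1/\beta<\Omega_k<1$, and each $\xi_k$ has two real dimensions. As a form in $\zeta$, the energy therefore satisfies

$$n_-(W_2)=n_-(H)+2n_\beta,\qquad \dim\ker W_2=\dim\ker H.\tag{15}$$

**Spectrum on the imaginary axis.** Suppose $\dim\ker H=1$. The infinitesimal phase shift $\zeta_0$ satisfies $A\zeta_0=0$ and spans $\ker W_2$. Thus $A$ and $W_2$ descend to the quotient by $\zeta_0$, where $W_2$ is nondegenerate. We claim that the quotient system has no imaginary eigenvalue.

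A nonzero imaginary eigenvalue would give a nonconstant periodic solution of $\dot\zeta=A\zeta$. Integrating (14) over a period shows that $x$ is constant, contrary to Assumption 1.

A zero eigenvalue would give $\zeta_1\notin\operatorname{span}\zeta_0$ with $A\zeta_1=c\zeta_0$. Along the solution $\zeta_1+ct\zeta_0$, the energy $W_2$ is constant, whereas (14) gives $\dot W_2=-c^2\sum_iD_i$. So $c=0$ and the solution is stationary. Then (12) gives $\xi=0$ and $Hq=0$, which means $\zeta_1\in\operatorname{span}\zeta_0$. This contradiction proves the claim.

**Counting.** The quotient is the direct sum of a stable subspace $E^{\mathrm s}$ and an unstable subspace $E^{\mathrm u}$. Since $W_2$ is nonincreasing, letting $t\to\pm\infty$ shows that $W_2\ge0$ on $E^{\mathrm s}$ and $W_2\le0$ on $E^{\mathrm u}$. By nondegeneracy, $\dim E^{\mathrm u}\le n_-(W_2)$ and $\dim E^{\mathrm s}\le n_-(-W_2)$. Both sides sum to the dimension of the quotient. Therefore

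$$\dim E^{\mathrm u}=n_-(H)+2n_\beta.\tag{16}$$

**Closed form.** The equilibrium is a critical point of $\Phi$, so a change of coordinates preserves the inertia of $H$. Write $\psi_i=V_ie^{j\theta_i}$ and use the coordinates $y_i-T_i\psi_{\mathrm{dq}i}$, $\delta_i-\theta_i$, $\theta_i$ and $V_i$. At an ideal source, only $\theta_i$ is present.

The first coordinate contributes the separate positive definite block $K_i$. The network term is $U_0$, with Hessian $L$. As in NOI, differentiating the first two terms of (4) gives the Hessian

$$\begin{bmatrix}\gamma_i&h_i/V_i\\ h_i/V_i&a_i/V_i^2\end{bmatrix}$$

in $(\delta_i-\theta_i,V_i)$. If all $\gamma_i\ne0$, taking Schur complements yields $n_-(H)=n_0$ and $\dim\ker H=\dim\ker\mathcal L$. Together with (16), this proves (a).

For (b), if $\dim\ker H>1$, the zero eigenvalue of $A$ is not simple. Otherwise, (16) applies. So stability is equivalent to $n_\beta=0$, $H\succeq0$ and $\dim\ker H=1$. The last two conditions force $\gamma_i>0$, because varying $\delta_i-\theta_i$ alone is not a phase shift. By the Schur complement, they are equivalent to (11). ∎

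### 3.3 Region of Attraction

Since (14) is nonlinear, a critical level of the phasor energy remains valid in the presence of electromagnetic transients.

**Proposition 1.** *Suppose that $n_\beta=0$, the trapped modes are zero, and one of the cases of Lemma 1 holds. Let $\mathcal O$ be a connected component of $\{\Phi\le c\}$ that is compact modulo the phase shift. Suppose that its only critical points are those of the equilibrium set. Then every trajectory with $q(0)\in\mathcal O$ and $W(0)\le c$ converges to that set.*

*Proof.* Here $S\succ0$, so $\Phi\le W\le c$ for all $t\geq 0$. Thus $q$ stays in $\mathcal O$, and $\dot q_1$ and $\xi$ are bounded. By LaSalle's principle on the quotient, the trajectory approaches solutions with constant $x$. By Lemma 1, these are equilibria, and hence critical points of $\Phi$. ∎

## 4. Transmission Losses and Limits of Control

### 4.1 Small Resistances

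We now put resistances of order $\varepsilon$ in series with the inductors and, when $\beta=1$, in the stators. Modes invisible from the buses, such as currents circulating in meshes, must be retained.

Let $z$ be the full state of the short-circuited network, normalized so that $|z|^2/2$ is its energy. Choose a modal basis in which each $F_k$ is either a row of the minimal realization or zero. In the latter case, we call the mode *hidden*. The first equation of (2) and equation (6) become

$$\dot z=-j\Delta z+Fv-\varepsilon Rz,\qquad v=\psi-j\beta\dot\psi-\varepsilon rI.\tag{17}$$

Here $R=R^{\mathsf H}\succeq0$ and $r=\operatorname{diag}(r_i)\succeq0$, with $r_i=0$ at ideal sources and whenever $\beta\ne1$.

We assume that the hidden modes also have $\Omega_k\ne1$. We further assume that $R$ is positive definite on each eigenspace of $\Omega$, which says that every natural mode passes through some resistance. The stationary bus voltages are held fixed, and the inputs are reset to realize them.

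A DC offset interacts with the second harmonic through the rotors. To describe this, define $B_2$ by $Y(2j)=jB_2$. For a component that is not an ideal source, let $\mathcal K_i(s)$ be the $2\times2$ transfer matrix of the linearization of (5) from $\psi_i$ to $-jI_i$. It is finite at $s=j$ because $D_i$ and $\Lambda_i$ are positive definite. Let $\sigma_i$ be the least eigenvalue of the Hermitian part of $\mathcal K_i(j)$.

**Theorem 2.** *Suppose that the lossless model satisfies Assumption 1 at a nondegenerate power flow, and that one of the following holds.*

- *(a) There is no trapped mode.*
- *(b) We have $\beta=1$, no $\Omega_k$ equals 2, no component is represented as an ideal source, and*

$$\sigma_i>0\ \text{ for all } i,\qquad \operatorname{diag}(\sigma_i)\succeq2B_2.\tag{18}$$

*Then, for all sufficiently small $\varepsilon>0$, the model (17) has exactly $n_0+2n_\beta$ eigenvalues with positive real part. It has one simple zero eigenvalue, and all its other eigenvalues have negative real part. Moreover,*

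$$M_i\ge\frac{\partial^2U_i}{\partial\delta_i^2}\quad\Longrightarrow\quad\sigma_i\ge\frac1{\max(X_{\mathrm di},X_{\mathrm qi})}.\tag{19}$$

No mode is set to zero in this theorem. In our time unit, $M_i$ is in the thousands for ordinary machines, so the premise of (19) is mild. On an inductive network, $B_2\preceq0$, and that premise already implies (18). Ideal sources can be brought under (b) by the equivalence in Section 2.3.

*Proof.* **Smoothness.** If $r=0$, the resistances only add a term to the $\eta$-equation of Section 3.2. If $\beta=1$, take $\psi$, $Cv$ and $z$ as the electrical states. At the buses other than ideal sources, the part of $v$ in $\ker C$ is found by projecting

$$j\nabla_\psi U=C(\dot v+jv)+F^{\mathsf H}z,\qquad U:=\textstyle\sum_iU_i,$$

onto that kernel and differentiating. Its coefficient is the compression of $-(j^{\mathsf T}\nabla_\psi^2U\,j+F^{\mathsf H}F)$, which is negative definite. In both cases, the linearization is a matrix of fixed size that depends smoothly on $\varepsilon$.

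The zero eigenvalue persists by symmetry, and eigenvalues off the imaginary axis stay on their sides. By Theorem 1, it remains to examine the eigenvalues $\pm j\Delta_k$ of the hidden and trapped modes.

**Marginal modes.** With $\xi$ as in (8), equation (17) gives

$$\dot\xi=-j\Delta\xi+SF\dot\psi-\varepsilon\bigl(R\,jz+Fr\,jI\bigr).\tag{20}$$

The rows of $SF$ vanish for these modes. At $\varepsilon=0$, their coordinates $\xi_k$ are therefore left eigenvectors. The eigenvalues are semisimple, because the remaining dynamics have no nonzero imaginary eigenvalue.

We apply first-order perturbation theory for semisimple eigenvalues (Kato, 1966, §II.2.3). It amounts to inserting the lossless eigensolutions into the last term of (20) and keeping the resonant Fourier coefficient. The shift of the equilibrium does not contribute, since (20) is linear.

An eigensolution of a hidden mode has $q=0$, $I=0$ and $jz=\xi$. The first-order term is then $-\varepsilon R$ compressed to the hidden modes of that frequency, which is negative definite. This proves case (a). In case (b), it settles all hidden modes with $\Omega_k\neq0$.

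**DC offsets.** In case (b), let $F_0$ and $R_0$ be the blocks of $F$ and $R$ for all modes with $\Omega_k=0$. Consider the periodic solution of the lossless linearization in which this part of $\xi$ is $ce^{-jt}$ and the other hidden modes vanish. Write

$$\psi=ae^{-jt}+be^{jt}.$$

Then $v=2be^{jt}$ has no $e^{-jt}$ term, and neither does any $z_k$ with $\Omega_k\neq0$. The $e^{-jt}$ coefficient of the DC block of $jz$ is $w:=c+F_0a$. Consequently,

$$jI=F_0^{\mathsf H}w\,e^{-jt}-2B_2b\,e^{jt}.$$

By time invariance, $w=\Theta c$ for a complex matrix $\Theta$. From (20), the perturbed eigenvalues are $-j-\varepsilon\mu+o(\varepsilon)$ and their conjugates. Here $\mu$ ranges over the spectrum of $R_{\mathrm{dc}}\Theta$, where $R_{\mathrm{dc}}:=R_0+F_0rF_0^{\mathsf H}\succ0$.

Let an overline denote the mean over a period. Since $c=w-F_0a$,

$$\begin{aligned}\langle c,\Theta c\rangle&=|w|^2+\overline{\langle\psi,-jI\rangle}-2\langle b,B_2b\rangle\\&\ge|w|^2+\sum_i\sigma_i\bigl(|a_i|^2+|b_i|^2\bigr)-2\langle b,B_2b\rangle .\end{aligned}$$

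By (18), this is positive unless $w=0$ and $a=0$, in which case $c=0$. For an eigenvector $c$ of $R_{\mathrm{dc}}\Theta$, we have $c^{\mathsf H}\Theta c=\mu\,c^{\mathsf H}R_{\mathrm{dc}}^{-1}c$. Thus $\operatorname{Re}\mu>0$, as required.

**The bound (19).** Take a response of the linearized component at frequency 1, and put $u=(y_i,\psi_i)$. Denote Hessian blocks of $U_i$ by subscripts. Pair the rotor equation with $y_i$ and the current equation with $\psi_i$, and average. This gives

$$\overline{\langle\psi_i,-jI_i\rangle}=\overline{u^{\mathsf T}U_{uu}u}+\overline{\delta_iU_{\delta u}u}.$$

Pairing the swing equation with $\delta_i$ shows that the last term equals $(M_i-U_{\delta\delta})\overline{\delta_i^2}\ge0$. By (4), $u^{\mathsf T}U_{uu}u\ge|\psi_i|^2/\max(X_{\mathrm di},X_{\mathrm qi})$. ∎

We do not give an explicit threshold for $\varepsilon$. In one case, however, no smallness is needed.

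**Remark 1.** Consider inverters on RL lines with a common ratio $R/X=\alpha>0$, so that $Y(p)=F^{\mathsf H}F/(p+\alpha)$. Replace (6) by $v=(1-j\alpha)\psi-j\beta\dot\psi$, with $\beta\ge1$. For $\xi=jz-F\psi$, the first equation of (9) holds with $C=0$ and $B=-F^{\mathsf H}F$. The second becomes

$$\dot\xi=-(\alpha+j)\xi+(\beta-1)F\dot\psi .$$

If $\beta=1$, then $\xi$ decays autonomously. If $\beta>1$, then (14) gains the term $-\alpha|\xi|^2/(\beta-1)$, so periodic solutions have $\xi=0$. In both cases, the argument for Lemma 1(c) excludes undamped oscillations. The proof of Theorem 1 then gives exactly $n_0$ unstable eigenvalues for every $\alpha$. Here $n_0$ is evaluated at the phasors $(\psi,I)$, assumed nondegenerate.

### 4.2 Necessity of a Resonance Window

The window $(1-1/\beta,1)$ can be made arbitrarily narrow. We show that some window is unavoidable. The underlying lack of passivity at low frequencies is known (Dey and Kulkarni, 2023).

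Consider any finite-dimensional power system, with arbitrary losses and controllers. Inject a small current $u$ at a bus with stationary voltage $v^\star$. We say that the system has *frequency droop* at this bus if the linearized voltage response is

$$\frac{jv^\star}{s}\langle g,u\rangle+(\text{terms regular at } s=0),\qquad\langle g,v^\star\rangle>0,$$

for some $g\in\mathbb C$. In words, an additional injection of active power raises the common frequency.

**Theorem 3.** *Suppose that the system has frequency droop at a bus. Let $\Omega\in(0,1)$ be sufficiently close to 1, and then let $\mu>0$ be sufficiently small. Connect to the bus a lossless shunt with admittance $\mu y(p)$, where*

$$y(p)=\frac p{p^2+\Omega^2}+\frac p{1-\Omega^2}.$$

*Then the power flow and the phasor model are unchanged, but the system is unstable.*

*Proof.* The shunt is a series LC branch in parallel with a capacitor. Since $y(j)=0$, it is invisible to the phasor model.

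Use the coordinates $(v,\bar v)$ and $(u,\bar u)$, and let $Z(s)$ be the transfer matrix from current to voltage. Its first diagonal entry is $Z_+(s)=jv^\star\bar g/(2s)+O(1)$ near zero. For $\Omega$ close to 1, $Z$ is regular at $s_0:=j(\Omega-1)$, and

$$\operatorname{Re}Z_+(s_0)=-\frac{\langle g,v^\star\rangle}{2(1-\Omega)}+O(1)<0.$$

The shunt has the transfer matrix $\mu\mathcal Y$, where $\mathcal Y(s)=\operatorname{diag}(y(s+j),y(s-j))$. At $s_0$, the first entry has a simple pole with residue $1/2$, and the second is regular. Hence $(s-s_0)\det(1+\mu Z\mathcal Y)$ is analytic near $(s,\mu)=(s_0,0)$. By the implicit function theorem, it has the zero

$$s=s_0-\tfrac\mu2Z_+(s_0)+O(\mu^2).$$

For small $\mu>0$, this is a closed-loop eigenvalue with positive real part. ∎

## 5. Numerical Example

The following example can be checked by hand. Two ideal sources with $E_i=1$, $M_i=0$ and $D_i=1$ operate at zero power flow. They are joined by a branch with $X_L=1$ and $X_C=1/4$.

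The resonances are $\pm1/2$, and $n_0=0$. The phasor model is stable and does not involve these resonances. By (7) and (9), the angle difference has the characteristic equation

$$s+\frac{\frac12+\beta s^2}{s^2+\frac14}+\frac{\frac32+\beta s^2}{s^2+\frac94}=0.$$

Clearing denominators gives

$$s^5+2\beta s^4+\tfrac52s^3+\bigl(2+\tfrac52\beta\bigr)s^2+\tfrac9{16}s+\tfrac32=0.$$

The table compares (10) with the Routh test.

| $\beta$ | Window | $n_0+2n_\beta$ | First column of the Routh array | Sign changes |
|---|---|---|---|---|
| $1/2$ | $(-1,1)$ | 4 | $1,\ 1,\ -\frac34,\ 2,\ -\frac38,\ \frac32$ | 4 |
| $1$ | $(0,1)$ | 2 | $1,\ 2,\ \frac14,\ 6,\ -\frac14,\ \frac32$ | 2 |
| $3$ | $(\frac23,1)$ | 0 | $1,\ 6,\ \frac{11}{12},\ \frac{82}{11},\ \frac{21}{164},\ \frac32$ | 0 |

The machine-like choice $\beta=1$ suffers from subsynchronous resonance. By Corollary 1(d), every $\beta>2$ removes this instability, for all $M_i\ge0$ and $D_i>0$.

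## 6. Conclusion

For the lossless model studied here, stability remains independent of inertias, dampings and time constants when electromagnetic transients are included. The phasor condition misses exactly one integer: the number of resonances in a window set by the voltage–frequency coefficient of the components. Inverters can narrow this window arbitrarily, but no system with frequency droop is immune to all resonances. Large nonuniform losses, voltage regulators, constant power loads and components with different values of $\beta$ lie outside the count and remain to be studied.

## References

Anderson, P.M., Agrawal, B.L., and Van Ness, J.E. (1990). *Subsynchronous Resonance in Power Systems*. IEEE Press.

Arghir, C. and Dörfler, F. (2018). Energy-based stabilization of network flows in multi-machine power systems. arXiv:1804.09681.

Arghir, C., Jouini, T., and Dörfler, F. (2018). Grid-forming control for power converters based on matching of synchronous machines. *Automatica*, 95, 273–282.

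Bačić, I., et al. (2026). A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260.

Bloch, A.M., Krishnaprasad, P.S., Marsden, J.E., and Ratiu, T.S. (1994). Dissipation induced instabilities. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 11, 37–90.

Caliskan, S.Y. and Tabuada, P. (2014). Compositional transient stability analysis of multimachine power networks. *IEEE Trans. Control Netw. Syst.*, 1, 4–14.

Dey, K. and Kulkarni, A.M. (2023). Passivity-based decentralized criteria for small-signal stability of power systems with converter-interfaced generation. *IEEE Trans. Power Syst.*, 38.

Fiaz, S., Zonetti, D., Ortega, R., Scherpen, J.M.A., and van der Schaft, A.J. (2013). A port-Hamiltonian approach to power network modeling and analysis. *Eur. J. Control*, 19, 477–485.

Ginzburg-Ganz, E., Levron, Y., Belikov, J., and Weiss, G. (2026). Generalized H matrix stability for power systems. arXiv:2611.09796.

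Groß, D. (2022). Compensating network dynamics in grid-forming control. *Allerton Conf. Communication, Control, and Computing*.

Groß, D., Colombino, M., Brouillon, J.-S., and Dörfler, F. (2019). The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control. *IEEE Trans. Control Netw. Syst.*, 6.

Hallinan, L. and Lestas, I. (2026). Decentralised plug-and-play stability conditions for AC grids, Part I. arXiv:2609.07315.

Ishizaki, T., Nishino, T., and Chakrabortty, A. (2023). Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models. arXiv:2304.00987.

Ji, F., Gao, L., and Yang, L. (2026). From rigid to adiabatic: Canonical regularization of AC networks via action-angle variables. arXiv:2608.29129.

Jiang, X. (2026). Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

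Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Newcomb, R.W. (1966). *Linear Multiport Synthesis*. McGraw-Hill.

Nishino, T., Onishi, Y., and Ishizaki, T. (2025). Small-signal stability condition of inverter-integrated power systems: Closed-form expression by stationary power flow variables. arXiv:2503.20276.

Ostrowski, A. and Schneider, H. (1962). Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4, 72–84.

Saba, D. and Groß, D. (2026). Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics. arXiv:2601.19000.

Sauer, P.W., Pai, M.A., and Chow, J.H. (2017). *Power System Dynamics and Stability*. Wiley.

Zhang, L., Harnefors, L., and Nee, H.-P. (2010). Power-synchronization control of grid-connected voltage-source converters. *IEEE Trans. Power Syst.*, 25, 809–820.

Zhao, F., Wang, X., and Zhu, T. (2022). Power dynamic decoupling control of grid-forming converter in stiff grid. *IEEE Trans. Power Electron.*, 37.

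Zhong, Q.-C. and Weiss, G. (2011). Synchronverters: Inverters that mimic synchronous generators. *IEEE Trans. Ind. Electron.*, 58, 1259–1267.
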